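# Trivial oracles and finitely many queries in approximate inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moser introduced criteria of inductive inference, $NV_\infty$ and $BC_\infty$, under which the guesses of a machine need only converge to the observed function. He showed that finitely many queries to a 1-generic oracle suffice whenever the convergence has a recursive modulus, and suspected that they do not suffice in general.

For $BC_\infty$ we settle the matter for all pairs of oracles. Let $K$ be the halting problem, and let a star denote finitely many queries. We show that $BC_\infty[A]\subseteq BC_\infty[B^*]$ if and only if $BC_\infty[A]=BC_\infty$ or $\emptyset''\le_T B\oplus K$. The first alternative holds exactly when $A$ is recursive or has 1-generic degree below $K$. Thus finitely many queries to a 1-generic $G$ suffice if and only if $G\le_T K$ or $G$ is high. For $NV_\infty$, under Moser's convention that machines halt with every oracle, we show that a 1-generic or, more generally, Kurtz random oracle can be removed altogether. We also prove Moser's conjecture that $BC_\infty\subsetneq\bigcap_\varepsilon BC_\varepsilon$, and show that equality holds if the $BC_\varepsilon$-machines must be given uniformly in $\varepsilon$.

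*AMS classification:* 03D28, 68Q32

*Keywords:* Inductive inference; Approximate inference; Generic oracles

## 1. Introduction

### 1.1. Inference with outside information

An observer who is looking for the law behind a sequence of measurements may have an outside source of information to consult. Two questions about such a source come first. Does it help at all? If it does, can the observer eventually stop consulting it? In the theory begun by Gold [8], the measurements are the values of a recursive function, the observer is a machine, and the source is an oracle. For an inference criterion $\mathcal I$, we write $\mathcal I[A]$ for the family of classes inferable with oracle $A$, and $\mathcal I[A^*]$ for those inferable with finitely many queries on each function.

For the exact criteria $EX$ and $BC$, these questions were studied by Gasarch and Pleszkoch [7], Slaman and Solovay [15], Fortnow et al. [5], and Kummer and Stephan [10]. Let $\mathcal G(A)$ mean that $A$ is recursive or Turing equivalent to a 1-generic set $G\le_T K$. Then each of $EX[A]=EX$ and $BC[A]=BC$ is equivalent to $\mathcal G(A)$. Moreover, $EX[G]=EX[G^*]$ and $BC[G]=BC[G^*]$ for every 1-generic $G$.

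### 1.2. Oracles in approximate inference

Cenzer and Moser [3] and Moser [14] consider rational-valued functions, and ask only that the error of the guesses tend to zero ($NV_\infty$, $BC_\infty$) or have upper limit below $\varepsilon$ ($NV_\varepsilon$, $BC_\varepsilon$). Measure-theoretic results about oracles for approximate inference appear in [4].

The results closest to ours are Theorems 71 and 72 of [14]. They state that a class which is $NV_\infty$- or $BC_\infty$-inferred from a 1-generic oracle *with a recursive modulus of convergence* can be so inferred with finitely many queries. Moser asks whether this condition is necessary, and suspects that both $NV_\infty[G^*]\subseteq NV_\infty[G]$ and $BC_\infty[G^*]\subseteq BC_\infty[G]$ are proper. He also sets the goal of characterizing the trivial oracles.

### 1.3. The present results

Our main result, Theorem 15, replaces the sufficient condition for $BC_\infty$ by an exact one, with no assumption on the modulus or the oracles:

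$$BC_\infty[A]\subseteq BC_\infty[B^*]\iff \mathcal G(A)\ \text{ or }\ \emptyset''\le_T B\oplus K .$$

In the first case $A$ is useless, and in the second finitely many queries to $B$ infer every recursive function. So the inclusion holds only at these two extremes. In contrast to exact inference, $BC_\infty[G^*]\subsetneq BC_\infty[G]$ for every 2-generic $G$.

Section 2 contains the definitions. In Section 3 we show how to combine machines of increasing precision, and we prove the conjecture $BC_\infty\subsetneq\bigcap_\varepsilon BC_\varepsilon$ from [14, Section 4.1]. In Section 4 we characterize the $BC_\infty$-trivial oracles and prove the main result. In Section 5 we show that, in Moser's model, $NV_\infty[G]=NV_\infty$ for every 1-generic $G$, so that his suspicion fails for prediction. We also show there that a recursive modulus is not necessary for inference with finitely many queries. Section 6 lists some remaining problems.

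## 2. Preliminaries

### 2.1. Recursion-theoretic notation

Let $I_{\mathbb Q}=[0,1]\cap\mathbb Q$. The functions of [14] have domain $I_{\mathbb Q}$, presented in a fixed effective one-to-one order $q_0,q_1,\dots$. We identify $q_n$ with $n$. Thus $\Phi_0,\Phi_1,\dots$ is an acceptable numbering of the partial recursive functions from $\omega$ to $I_{\mathbb Q}$. The total ones form $QREC$, and the total $\{0,1\}$-valued ones form $QSET$. For total $f$, put $\|\Phi-f\|=\sup_x|\Phi(x)-f(x)|$ if $\Phi$ is total, and $\|\Phi-f\|=1$ otherwise.

The letters $u,v,w$ denote finite sequences from $I_{\mathbb Q}$, and $\rho,\sigma,\tau$ denote binary strings. Juxtaposition is concatenation, and $\preceq,\prec$ are the initial segment relations. We write $f|n$ for $\langle f(0),\dots,f(n-1)\rangle$, and $[\sigma]$ for $\{X\in2^\omega:\sigma\prec X\}$. The usual numbering of the partial recursive functions on $\omega$ is $\phi_0,\phi_1,\dots$, and $TOT=\{e:\phi_e\text{ is total}\}\equiv_T\emptyset''$. A set $A$ is *high* if $\emptyset''\le_T A'$. See [16] for background.

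*Generic* means 1-generic: for each r.e. set $W$ of strings, some $\sigma\prec G$ either lies in $W$ or has no extension in $W$. A set is *2-generic* if it is generic relative to $K$. Every generic $G$ satisfies $G'\equiv_T G\oplus K$ [9]. We use genericity in the following form.

**Lemma 1** ([14, Lemma 64]). *If a $\Pi^0_1$ class contains a generic $G$, then it includes $[\sigma]$ for all sufficiently long $\sigma\prec G$.*

### 2.2. Approximate inference

As in [14], all machines are *categorical*: $M^X(u)$ converges for every oracle $X$ and input $u$. We abbreviate $M^{\rho0^\omega}$ to $M^\rho$. Programs output by a machine have no access to the oracle.

**Definition 2** ([14]). Let $\mathcal C\subseteq QREC$, and let $\varepsilon\in(0,1]$ be rational. Consider
$$\limsup_n|M^A(f|n)-f(n)|\qquad\text{and}\qquad\limsup_n\|\Phi_{M^A(f|n)}-f\|,$$
according as $M$ outputs elements of $I_{\mathbb Q}$ or indices. We say that $M^A$ *$NV_\infty$-infers* $\mathcal C$ if the first quantity is $0$ for each $f\in\mathcal C$, and *$NV_\varepsilon$-infers* $\mathcal C$ if it is less than $\varepsilon$ for each $f\in\mathcal C$. The criteria $BC_\infty$ and $BC_\varepsilon$ are defined likewise from the second quantity.

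Exact $BC$-inference requires that $\Phi_{M^A(f|n)}=f$ for almost all $n$. Note that under each of the $BC$ criteria, almost all conjectures must be total. It is classical that $QSET\notin BC$ (see [2,14]).

For the $BC$ criteria, categoricity is no restriction. On input $u$, a machine may simulate a given machine on $u|0,u|1,\dots,u$ for $|u|$ steps in all, and repeat the last conjecture obtained. In particular, $BC_\infty[A]$ depends only on the degree of $A$. For the $NV$ criteria, categoricity is a substantive part of the definition.

### 2.3. Queries to an oracle

**Definition 3.** We say that $\mathcal C\in\mathcal I[A^*]$ if some $M^A$ $\mathcal I$-infers $\mathcal C$ and, for each $f\in\mathcal C$, only finitely many numbers are queried in the computations $M^A(f|n)$, $n\in\omega$. We say that $M$ *exceeds $\rho$ on $u$* if, for some $v\preceq u$, the computation $M^\rho(v)$ queries a number $\ge|\rho|$.

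The relation of exceeding is decidable. If $M$ does not exceed $\rho\prec A$ on $u$, then $M^\rho(u)=M^A(u)$. Also, $M^A$ makes finitely many queries on $f$ if and only if there is a $\rho\prec A$ which $M$ exceeds on no $f|n$.

**Proposition 4** ([5,10]). *$BC[A]=BC$ if and only if $\mathcal G(A)$.*

**Lemma 5.** *If $\mathcal G(A)$ fails, then there is a class $\mathcal D\subseteq QSET$ in $BC[A]-BC_\infty$.*

**Proof.** Take a class of functions on $\omega$ in $BC[A]-BC$, and replace each member $h$ by $0^{h(0)}10^{h(1)}1\cdots$. Data and indices translate effectively in both directions, so the resulting class $\mathcal D$ is in $BC[A]-BC$. Rounding values to $0$ or $1$ would turn a $BC_\infty$-machine for $\mathcal D$ into a $BC$-machine. □

The next fact is also known (see [5,10]). We include the short argument.

**Proposition 6.** *If $\emptyset''\le_T B\oplus K$, then $QREC\in BC[B^*]$.*

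**Proof.** Let $\Gamma^{B\oplus K}$ decide which $\Phi_e$ are total, and let $K_n$ be the standard approximation to $K$. On $u$ of length $n$, examine $e=0,\dots,n$ in order. Output the first $e$ such that $\Gamma^{B\oplus K_n}$ declares $\Phi_e$ total within $n$ steps, and $n$ steps of computation reveal no disagreement between $\Phi_e$ and $u$. If there is none, output $0$.

Let $e_0$ be the least index of the input function. For large $n$, the computations of $\Gamma$ on $e\le e_0$ are the true ones. So the search ends at $e_0$ and always makes the same queries. □

## 3. Fixed precision and convergence

### 3.1. Combining machines of increasing precision

Suppose that for each $k$ we have a machine $L_k$ of precision $1/k$. To obtain convergence we must use more and more of these machines. The difficulty is that the latest ones may still be producing partial conjectures, and if we wait for them our own conjecture is partial.

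We overcome this by also running $L_k$ on those continuations of the data which are supplied by $\Phi_0,\dots,\Phi_k$. For large $k$ the true continuation is among them, so the wait ends. For fixed $k$ the false continuations are eventually excluded by the data. The use of a bound on an index, and the merging of programs by dovetailing, are familiar from [6,2]. We then select a value by intersecting intervals, much as in Lepskii's method of adaptive estimation [13].

**Theorem 7.** *Let $L_1,L_2,\dots$ be an effective sequence of machines such that each $L_k^B$ $BC_{1/k}$-infers $\mathcal C$ with finitely many queries. Then $\mathcal C\in BC_\infty[B]$.*

**Proof.** Let $E_k(u)$ be the r.e. set consisting of $u$ and all sequences $\Phi_i|m$, with $i\le k$, which are defined and extend $u$. On input $u$ of length $n$, our machine reads $\rho=B|n$ and outputs a program which acts as follows on argument $x$.

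*Step 1:* For each $k=1,\dots,n$, search by dovetailing for a $v\in E_k(u)$ satisfying one of these conditions:

- (a) $L_k$ exceeds $\rho$ on $v$;
- (b) $L_k$ does not exceed $\rho$ on $v$, and $\Phi_{L_k^\rho(v)}(x)$ converges, say to $y$.

Put $J_k=[0,1]$ if the search ends by (a), and $J_k=[y-1/k,\,y+1/k]$ if it ends by (b).

*Step 2:* When all $n$ searches have ended, take the largest $l\le n$ such that $[0,1]\cap J_1\cap\dots\cap J_l$ is nonempty. Return the left endpoint of this interval.

*End of Construction.*

Let $f=\Phi_{i_0}\in\mathcal C$ and $u=f|n$.

*Claim 1. Fix $k$. For all sufficiently large $n$ and all $x$, the $k$th search ends by (b), and $f(x)\in J_k$.*

Any $\Phi_i$ with $i\le k$ which converges somewhere to a value different from that of $f$ contributes nothing to $E_k(f|n)$ once $n$ is large. So, for large $n$, every member of $E_k(f|n)$ has the form $f|m$ with $m\ge n$. For large $n$, all queries of $L_k^B$ on $f$ are below $n$, and all its conjectures on such $f|m$ are total and within $1/k$ of $f$. Since $E_k(f|n)$ is nonempty, the claim follows.

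*Claim 2. If $i_0\le k\le n$, then the $k$th search ends for every $x$.*

Here $E_k(f|n)$ contains $f|m$ for every $m\ge n$. Choose $m$ so large that $L_k^B(f|m)$ is an index of a total function. Then $v=f|m$ satisfies (a) or (b).

Now fix $k\ge\max(i_0,1)$, and let $n\ge k$ be so large that Claim 1 applies to $1,\dots,k$. By the two claims, our conjecture is total. For every $x$, the intervals $J_1,\dots,J_k$ contain $f(x)$, so $l\ge k$ and the returned value lies in $J_k$. Its error is therefore at most $2/k$. □

Taking $B=\emptyset$ gives the nontrivial direction of the following characterization.

**Corollary 8.** *$\mathcal C\in BC_\infty$ if and only if there is an effective sequence of oracle-free machines $L_k$ such that $L_k$ $BC_{1/k}$-infers $\mathcal C$ for each $k\ge1$.*

The analogue for Moser's criterion $EX_\infty$ is false, by [14, Theorems 23 and 44].

### 3.2. The need for uniformity

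Moser separates $NV_\infty$ from $\bigcap_\varepsilon NV_\varepsilon$ using one function at each scale [14, Theorem 45]. The same device proves his conjecture for $BC_\infty$, provided that the functions are chosen against the machines.

**Theorem 9.** *$BC_\infty\subsetneq\bigcap_\varepsilon BC_\varepsilon$.*

**Proof.** The inclusion is immediate. List the oracle-free machines, noneffectively, as $M_0,M_1,\dots$. No class $2^{-i}QSET$ is in $BC_\infty$, since rescaling and rounding would put $QSET$ in $BC$. Choose $f_i\in2^{-i}QSET$ which $M_i$ does not $BC_\infty$-infer. Then $\mathcal C=\{f_i:i\in\omega\}\notin BC_\infty$.

Given $\varepsilon$, choose $l$ with $2^{-l}<\varepsilon$. Conjecture the first of $f_0,\dots,f_{l-1}$ which agrees with the data, and the zero function if none does. On each member of $\mathcal C$, the error is eventually at most $2^{-l}$. □

## 4. Behaviorally correct approximation from oracles

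### 4.1. Generic oracles and trivial oracles

We first describe $BC_\infty[G]$ for generic $G$ without any assumption on the modulus. The forward direction below is a uniform version of the argument for [14, Theorem 69], which in turn follows [5]. The converse rests on Theorem 7.

**Theorem 10.** *Let $G$ be generic. Then $\mathcal C\in BC_\infty[G]$ if and only if there is an effective sequence of machines $L_k$ such that each $L_k^G$ $BC_{1/k}$-infers $\mathcal C$ with finitely many queries.*

**Proof.** By Theorem 7, only the forward direction remains. Let $M^G$ $BC_\infty$-infer $\mathcal C$, and fix $k$. Say that a sequence $u$ of length $n$ *refutes* $\sigma$ if there are $m$, $\tau$ and $x$ with
$$|\sigma|\le m\le n,\qquad \tau\succeq\sigma,\qquad|\tau|\le n,\qquad x<n,$$
such that $\Phi_{M^\tau(u|m)}(x)$ converges within $n$ steps to a value at distance more than $1/(2k)$ from $u(x)$. This relation is decidable and persists when $u$ is extended. The machine $L_k^X$ acts as follows on $u$.

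*Step 1:* Test $X|0,X|1,\dots,X|n$ in order, reading bits only as needed. Let $\sigma$ be the first which $u$ does not refute, or $X|n$ if all are refuted.

*Step 2:* Output a program which, on $x$, dovetails the computations $\Phi_{M^\tau(u)}(x)$ for all $\tau\succeq\sigma$ and returns the first value found.

*End of Construction.*

Let $f\in\mathcal C$. Choose $N$ such that $\|\Phi_{M^G(f|m)}-f\|\le1/(2k)$ for $m\ge N$. Since $f$ is recursive,
$$\{X:\forall m\ge N\ \forall x\ (\Phi_{M^X(f|m)}(x)\!\downarrow\ \Rightarrow|\Phi_{M^X(f|m)}(x)-f(x)|\le1/(2k))\}$$
is a $\Pi^0_1$ class, and it contains $G$. By Lemma 1, some initial segment of $G$, of length at least $N$, is refuted by no $f|n$.

Let $\sigma$ be the shortest initial segment of $G$ refuted by no $f|n$. For large $n$, Step 1 selects $\sigma$, so only finitely many numbers are queried. Fix such an $n\ge\max(N,|\sigma|)$. The program of Step 2 is total, because $M^\tau(f|n)=M^G(f|n)$ for long $\tau\prec G$. All its values are within $1/(2k)$ of those of $f$, since otherwise a longer initial segment of $f$ would refute $\sigma$. □

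**Theorem 11.** *$BC_\infty[A]=BC_\infty$ if and only if $\mathcal G(A)$.*

**Proof.** Necessity follows from Lemma 5. For sufficiency, we may assume that $A$ is a generic $G\le_T K$. Let $G_s$ be a recursive sequence of finite sets converging pointwise to $G$. Given $\mathcal C\in BC_\infty[G]$, take the machines $L_k$ of Theorem 10 and put
$$L'_k(u)=L_k^{G_{|u|}}(u).$$
On $f\in\mathcal C$, the machine $L_k^G$ queries only finitely many numbers. Hence $L'_k(f|n)=L_k^G(f|n)$ for almost all $n$. Corollary 8 now gives $\mathcal C\in BC_\infty$. □

### 4.2. Staircases

We next build a class on which a machine can never safely give up its oracle. At any time, the function may drop to a smaller scale and there become a copy of a function for which the oracle is needed. Since it may also drop infinitely often, a machine must risk asking infinitely many questions.

**Definition 12.** Let $c_j(y)=4^{-j}(1+y)/2$. This maps $[0,1]$ onto $[4^{-j}/2,\,4^{-j}]$, and we say that the points of this interval have *level* $j$. We apply $c_j$ to sequences termwise.

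A *staircase* is a finite or infinite sequence from $I_{\mathbb Q}$ in which every term has a level and the levels are nondecreasing. Let $\mathcal Z$ be the class of infinite recursive staircases whose levels tend to infinity. For $\mathcal D\subseteq QREC$, put
$$\mathcal D^\sharp=\mathcal Z\cup\{v\,c_j(h): h\in\mathcal D,\ j\in\omega,\ v\text{ a finite staircase with all levels}<j\}.$$

**Lemma 13.** *If $\mathcal D\in BC_\infty[A]$, then $\mathcal D^\sharp\in BC_\infty[A]$.*

**Proof.** Let $M^A$ infer $\mathcal D$. On inputs which are not nonempty staircases, output $0$. Otherwise write the input uniquely as $u=v\,c_j(w)$, where $w$ is nonempty and all levels in $v$ are below $j$. Compute $e=M^A(w)$.

Output a program which returns $u(x)$ for $x<|u|$. For $x\ge|u|$, it runs the following two processes in parallel and obeys the first to finish.

- (a) Compute $\Phi_e(x-|v|)$, and return its image under $c_j$.
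- (b) Search for $i\le j$ and $m$ such that $\Phi_i|m$ is defined, extends $u$, and has a term less than $4^{-j}/2$. Then return $0$.

Suppose first that $f=\Phi_i\in\mathcal Z$. Along $f$, the level $j$ tends to infinity. Once $j\ge i$, the search in (b) succeeds, so the conjecture is total. At arguments $x\ge|u|$, both $f$ and the conjecture take values in $[0,4^{-j}]$. Hence the error tends to zero.

Now suppose that $f=v\,c_j(h)$ with $h\in\mathcal D$, as in Definition 12. For each $i\le j$ such that $\Phi_i$ takes a value less than $4^{-j}/2$, fix an argument at which it does so. Since $f$ takes no such value, (b) cannot succeed on $f|n$ once $n$ is greater than these finitely many arguments. For large $n$, therefore, the conjecture is governed by (a), with $e=M^A(h|(n-|v|))$. It is then total, with error at most $\|\Phi_e-h\|$, and this tends to zero. □

The next lemma gives the lower bound. It turns the times needed to find certain extensions into bounds on running times. Obtaining such bounds from an inference machine is in the spirit of Adleman and Blum [1]. Here each bound depends on only a finite part of $B$, which is why we obtain a reduction to $B\oplus K$ rather than to $B'$.

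**Lemma 14.** *Let $R(\rho,u)$ be a recursive relation between binary strings and finite staircases which persists when $u$ is extended. Suppose that*

- *(i) for each $\rho\prec B$, every finite staircase extends to a finite staircase $v$ with $R(\rho,v)$;*
- *(ii) for each $f\in\mathcal Z$, there is a $\rho\prec B$ such that $R(\rho,f|n)$ fails for all $n$.*

*Then $\emptyset''\le_T B\oplus K$.*

**Proof.** Fix effective one-to-one codings of the binary strings and of the finite staircases onto $\omega$. Let $t(\rho,u)$ be the least code of a staircase $v\succeq u$ with $R(\rho,v)$. The function $t$ is partial recursive, and the relation "$t(\rho,u)$ is defined and at most $d$" is decidable. By (i), $t(\rho,u)$ is defined whenever $\rho\prec B$.

Uniformly in $e$, we construct staircases $u^e_0\prec u^e_1\prec\cdots$, starting from the empty sequence.

*Stage $s$:*

*Step 1:* Wait for $\phi_e(s)$ to converge. Let $d$ be the number of steps taken.

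*Step 2:* Say that $\rho$ *requires attention* if its code is at most $s$, $R(\rho,u_s^e)$ fails, and $t(\rho,u_s^e)\le d$. If some string requires attention, choose the one, $\rho$, of least code, and let $v$ be the staircase with code $t(\rho,u_s^e)$. Otherwise let $v=u_s^e$.

*Step 3:* Obtain $u^e_{s+1}$ by appending $c_j(0)$ to $v$, where $j$ is the least number greater than all levels in $v$.

*End of Construction.*

Thus $u_s^e$ is defined if and only if $\phi_e(0),\dots,\phi_e(s-1)$ all converge. Let $Q(e,\rho,r)$ be the following $\Pi^0_1$ statement:

> For all $s\ge r$, if $u_s^e$ and $t(\rho,u_s^e)$ are defined, then $\phi_e(s)$ converges within $t(\rho,u_s^e)$ steps.

We claim that
$$e\in TOT\iff\exists\rho\prec B\ \exists r\ \big(u_r^e\text{ is defined and }Q(e,\rho,r)\big).\tag{1}$$

Assume the right side. If $s\ge r$ and $u_s^e$ is defined, then so is $t(\rho,u_s^e)$, since $\rho\prec B$. Hence $\phi_e(s)$ converges and $u^e_{s+1}$ is defined. By induction, $\phi_e$ is total.

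Conversely, let $\phi_e$ be total. Then $f=\bigcup_s u_s^e$ belongs to $\mathcal Z$. Take $\rho\prec B$ as in (ii). This $\rho$ is never chosen in Step 2. By persistence of $R$, every string is chosen at most once. Whenever $\rho$ requires attention, a string of smaller code is chosen, so $\rho$ requires attention only finitely often. Since $R(\rho,u_s^e)$ always fails, we have $t(\rho,u_s^e)>d$ at all large stages $s$. Thus $Q(e,\rho,r)$ holds for large $r$, which proves (1).

By (1), $TOT$ is r.e. in $B\oplus K$. Its complement is $\Sigma^0_2$, and hence r.e. in $K$. Therefore $TOT\le_T B\oplus K$. □

### 4.3. When finitely many queries suffice

**Theorem 15.** *For all sets $A$ and $B$,*
$$BC_\infty[A]\subseteq BC_\infty[B^*]\iff\mathcal G(A)\ \text{ or }\ \emptyset''\le_T B\oplus K.$$

**Proof.** The implication from right to left follows from Theorem 11 and Proposition 6.

Suppose that the inclusion holds and $\mathcal G(A)$ fails. Take $\mathcal D$ from Lemma 5. By Lemma 13, $\mathcal D^\sharp\in BC_\infty[A]$, so some $N^B$ $BC_\infty$-infers $\mathcal D^\sharp$ with finitely many queries. Let $R(\rho,u)$ mean that $N$ exceeds $\rho$ on $u$. This relation is recursive and persistent. Condition (ii) of Lemma 14 holds because $\mathcal Z\subseteq\mathcal D^\sharp$.

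To verify (i), suppose that there are $\rho\prec B$ and a finite staircase $u$ such that $N$ exceeds $\rho$ on no staircase extending $u$. Fix $j$ greater than all levels in $u$. We define an oracle-free machine as follows. On input $w$, compute $e=N^\rho(u\,c_j(w))$, and output an index of the partial function which sends $x$ to the point of $[0,1]$ nearest to
$$2\cdot4^j\,\Phi_e(x+|u|)-1 .$$

Let $h\in\mathcal D$ and $g=u\,c_j(h)\in\mathcal D^\sharp$. On input $h|n$, our supposition gives $e=N^B(g|(n+|u|))$. For large $n$, the new conjecture is therefore total and within $2\cdot4^j\|\Phi_e-g\|$ of $h$. This bound tends to zero. Hence $\mathcal D\in BC_\infty$, a contradiction.

So (i) holds, and Lemma 14 gives $\emptyset''\le_T B\oplus K$. □

**Corollary 16.** *For every $A$, $BC_\infty[A]=BC_\infty[A^*]$ if and only if $\mathcal G(A)$ or $\emptyset''\le_T A\oplus K$. For generic $G$, $BC_\infty[G]=BC_\infty[G^*]$ if and only if $G\le_T K$ or $G$ is high.*

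**Proof.** Take $B=A$ in Theorem 15, and recall that $G'\equiv_T G\oplus K$. □

**Corollary 17.** *If $G$ is 2-generic, then $BC_\infty[G^*]\subsetneq BC_\infty[G]$.*

**Proof.** A 2-generic set is not recursive in $K$. Suppose that $\Gamma^{G\oplus K}=\emptyset''$. The strings $\tau$ such that $\Gamma^{\tau\oplus K}(x)=0$ for some $x\in\emptyset''$, with the use on the first oracle inside $\tau$, form a $K$-r.e. set. It contains no initial segment of $G$, so some $\sigma\prec G$ has no extension in it. Then $x\notin\emptyset''$ if and only if $\Gamma^{\tau\oplus K}(x)=0$ for some $\tau\succeq\sigma$. This makes the complement of $\emptyset''$ r.e. in $K$, which is impossible. Now apply Corollary 16. □

## 5. Prediction and moduli of convergence

### 5.1. Next-value approximation from oracles

For prediction the outcome is different, because a categorical machine produces a usable guess with every oracle. For a predictor $P$, write $\operatorname{err}(P,f)=\limsup_n|P(f|n)-f(n)|$. We first adapt Gold's identification by enumeration [8].

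**Lemma 18.** *Let $P_0,P_1,\dots$ be an effective sequence of total recursive predictors, and let $a(f)=\inf_i\operatorname{err}(P_i,f)$. Then $\{f\in QREC:a(f)<\varepsilon\}\in NV_\varepsilon$ for each $\varepsilon$, and $\{f\in QREC:a(f)=0\}\in NV_\infty$.*

**Proof.** List effectively the triples $(i,N,r)$ with $i,N\in\omega$ and $r$ a positive rational. A triple is *alive* at stage $n$ if $|P_i(f|m)-f(m)|\le r$ whenever $N\le m<n$. It is *true* if it is alive at every stage.

For the first assertion, predict $P_i(f|n)$, where $(i,N,r)$ is the first triple alive at stage $n$ with $r<\varepsilon$. There always is one, since we may have $N\ge n$. If $a(f)<\varepsilon$, the choice settles on a true triple, and the error is eventually at most $r<\varepsilon$.

For the second, take those of the first $n$ triples which are alive at stage $n$ and have $N\le n$. Associate with each the interval $[P_i(f|n)-r,\,P_i(f|n)+r]$. Intersect $[0,1]$ with these intervals, in order, for as long as the result is nonempty, and predict the left endpoint of the last nonempty intersection.

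Fix a true triple $(i,N,r)$. For large $n$ it is among those taken, and all earlier triples taken are true. Their intervals all contain $f(n)$, so the prediction lies in the interval of $(i,N,r)$ and errs by at most $2r$. If $a(f)=0$, there are true triples with arbitrarily small $r$. □

A set is *Kurtz random* [11] if it belongs to no $\Pi^0_1$ class of measure zero. By Lemma 1, every generic set is Kurtz random. The next proof uses the majority vote over oracles which goes back to de Leeuw et al. [12], with a median in place of the majority.

**Theorem 19.** *Let $\mathcal I$ be $NV_\infty$ or $NV_\varepsilon$, defined by categorical machines. Then $\mathcal I[A^*]=\mathcal I$ for every $A$, and $\mathcal I[A]=\mathcal I$ for every Kurtz random $A$. In particular, $NV_\infty[G]=NV_\infty[G^*]=NV_\infty$ for every generic $G$.*

**Proof.** Let $M^A$ $\mathcal I$-infer $\mathcal C$. Since $M$ is categorical, compactness lets us compute, for each $u$, a finite table describing $X\mapsto M^X(u)$. Let $P_\sigma(u)$ be the least value $y$ such that $M^X(u)\le y$ on at least half of $[\sigma]$, by measure. The $P_\sigma$ form an effective family of total predictors. If $M^X(u)$ lies in a closed interval on more than half of $[\sigma]$, then so does $P_\sigma(u)$.

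By Lemma 18, it suffices to show that
$$\inf_\sigma\operatorname{err}(P_\sigma,f)\le\operatorname{err}(M^A,f)\qquad\text{for each }f\in\mathcal C.$$
If $M^A$ makes finitely many queries on $f$, then $P_\sigma(f|n)=M^A(f|n)$ for all $n$ when $\sigma\prec A$ is long enough.

Suppose instead that $A$ is Kurtz random, and let $r>\operatorname{err}(M^A,f)$ be rational. For some $N$, the $\Pi^0_1$ class
$$\{X:\forall n\ge N\ \ |M^X(f|n)-f(n)|\le r\}$$
contains $A$, and so has positive measure. By the Lebesgue density theorem, it fills more than half of some $[\sigma]$. Then $\operatorname{err}(P_\sigma,f)\le r$. □

Some hypothesis on $A$ is needed. Let $A$ record, for each binary string, the next value of the first function extending it in a fixed list of $QSET$. Then $QSET\in NV_\infty[A]$, whereas a direct diagonalization shows that $QSET\notin NV_\infty$.

### 5.2. Recursive moduli

We finally return to the hypothesis of Theorems 71 and 72 of [14]. The *error at stage $n$* means $|M^A(f|n)-f(n)|$ or $\|\Phi_{M^A(f|n)}-f\|$, according to the criterion.

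**Definition 20** (cf. [14, Definition 70]). A total function $\mu$ from finite sequences to $\omega$ is a *modulus* for $M^A$ on $\mathcal C$ if, for each $f\in\mathcal C$ and almost all $k$, the error is less than $1/k$ at every stage $n>\mu(f|(k+1))$.

It matters that one $\mu$ serves the whole class. If $\mathcal D$ comes from Lemma 5 and $M^A$ infers it exactly, then the machine of Lemma 13 converges at a recursive rate on each individual $f\in\mathcal D^\sharp$. Indeed, its error is either eventually zero, or eventually at most $4^{-j}$, where the current level $j$ tends to infinity. By the proof of Theorem 15, such individual rates do not suffice in Moser's Theorem 72. On the other hand, a recursive modulus is not necessary for inference with finitely many queries.

**Theorem 21.** *The class $\mathcal Z$ is in $NV_\infty\cap BC_\infty$. Let $G$ be generic. Then no $M^G$ $NV_\infty$-infers $\mathcal Z$ with a recursive modulus, and some $M^G$ $BC_\infty$-infers $\mathcal Z$ with a recursive modulus if and only if $G$ is high.*

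**Proof.** To infer $\mathcal Z$, predict $0$, or conjecture the data followed by zeros. If $G$ is high, Proposition 6 gives an exact machine, for which $\mu(u)=|u|$ is a modulus.

Suppose now that $M^G$ infers $\mathcal Z$ with recursive modulus $\mu$. Put $p^X(u)=M^X(u)$ in the $NV$ case, and $p^X(u)=\Phi_{M^X(u)}(|u|)$ in the $BC$ case. Let $\delta(u)=1/k$ for the largest $k$ with $1\le k<|u|$ and $\mu(u|(k+1))<|u|$, and let $\delta(u)=1$ if there is no such $k$. Then $\delta(f|m)\to0$ for every $f$. For $f\in\mathcal Z$ and almost all $m$, the value $p^G(f|m)$ is defined and within $\delta(f|m)$ of $f(m)$.

Let $R(\rho,u)$ say that, for some $\tau\succeq\rho$ with $|\tau|\le|u|$ and some $m$ with $|\rho|\le m<|u|$, the computation $p^\tau(u|m)$ converges within $|u|$ steps and
$$|p^\tau(u|m)-u(m)|>\delta(u|m).$$
This relation is recursive and persistent. Given $f\in\mathcal Z$ and large $N$, consider the oracles $X$ such that, for all $m\ge N$, $p^X(f|m)$ either diverges or is within $\delta(f|m)$ of $f(m)$. They form a $\Pi^0_1$ class containing $G$. So Lemma 1 yields condition (ii) of Lemma 14, with $B=G$.

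Next let $X\succ\rho$ be any oracle such that, for each $f\in\mathcal Z$, $p^X(f|m)$ converges for almost all $m$. We show that every finite staircase $u$, which we may assume nonempty, extends to a staircase $v$ with $R(\rho,v)$. Extend $u$ to a recursive $f$ as follows. If the last term of $f|m$ has level $j$, put
$$f(m)=\begin{cases}c_{j+1}(0)&\text{if }\delta(f|m)<4^{-j-1},\\ c_j(0)&\text{otherwise.}\end{cases}$$
Since $\delta(f|m)\to0$, the first case occurs infinitely often, and $f\in\mathcal Z$. Choose $m\ge\max(|\rho|,|u|)$ at which it occurs and $p^X(f|m)$ converges. One endpoint $z$ of $[4^{-j}/2,\,4^{-j}]$ is at distance at least $4^{-j-1}>\delta(f|m)$ from $p^X(f|m)$. We may take $v$ to be $f|m$ followed by sufficiently many copies of $z$.

In the $BC$ case, $X=G$ gives condition (i). Hence $\emptyset''\le_T G\oplus K$, and $G$ is high.

In the $NV$ case, every $X$ qualifies, so the extensions exist for every $\rho$ and can be found by search. Treating all $\rho$ in turn, and raising the level after each, we construct an $f\in\mathcal Z$ which violates (ii). This is a contradiction. □

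## 6. Summary and open problems

The criterion $BC_\infty$ has the same trivial oracles as $BC$, but it behaves differently with respect to the number of queries. For exact inference, finitely many queries to a generic oracle always suffice. For convergent inference they suffice at each fixed precision (Theorem 10), but for all precisions at once only when the oracle is recursive in $K$ or high (Corollary 16). Theorem 15 decides the corresponding inclusion for every pair of oracles. For categorical next-value approximation, generic oracles give no help at all.

Two problems remain. First, Theorem 19 gives only a sufficient condition for $NV_\infty[A]=NV_\infty$, and we have no characterization of these oracles. Second, we do not know whether Theorem 7 holds for every oracle $B$ when the machines $L_k$ are allowed infinitely many queries.
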